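# How far can margin bounds for shapelets be improved? Tight lower bounds for local features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn a large-margin ensemble of shapelets. For shapelets of length $\ell$, instances with $Q$ patterns, margin $\rho$ and $m$ examples, Suehiro et al. (2017) bound the generalization gap by $\sqrt{V/m}$ with $V=O(\ell\rho^{-2}\log(mQ))$. For every fixed $\ell\ge2$, we determine the best possible $V$ up to constant factors, jointly in $Q$ and $\rho$.

For the Gaussian kernel and other common radial kernels, the answer is $\rho^{-2}\log(eQ\rho^2)$ when $Q\ge\rho^{-2}$. For smaller $Q$, it is $\sqrt Q/\rho$ if $\ell\le3$ and $Q^{3/(\ell+3)}\rho^{-2\ell/(\ell+3)}$ if $\ell\ge3$. We also settle the classical Euclidean-distance shapelets, and the linear kernel, for which the answer does not depend on $Q\ge2$. The lower bounds use sliding windows of time series and apply to every learning algorithm.

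## 1 Introduction

A shapelet is a short pattern that scores a time series by its best match among the $Q$ windows of the series. Suehiro et al. (2017) analyzed convex combinations of such scores. Their main theorem has two cases in which a shapelet is a point of $\mathbb R^\ell$: the linear kernel, and kernels that decrease with distance. In both cases, the generalization error exceeds the empirical margin loss by

$$O\left(\sqrt{\frac{\ell\log(mQ)}{\rho^2m}}\right)\tag{1}$$

at constant confidence. The attraction of (1) is that it is logarithmic in $Q$. It leaves open whether long series are really harder to learn from, and whether the factor $\rho^{-2}$ is necessary.

In this paper, we answer both questions for shapelets of fixed length. We construct large sets of time series on which ensembles realize every labeling with margin $\rho$. We then prove risk bounds showing that no larger sets exist, up to constant factors.

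For the usual radial kernels, the answer depends on $Q\rho^2$. On long series, say $Q\ge\rho^{-3}$, both $\log Q$ and $\rho^{-2}$ are necessary, already for $\ell=2$. On short series, (1) can be improved by a power of $Q\rho^2$. Two constructions limit this improvement:

- The first stores labels in *which* patterns occur in a series. It is optimal for $\ell\le3$.
- The second stores labels in the hyperplanes where the best-matching window *changes*. It is optimal for $\ell\ge3$.

The second construction is also optimal for the linear kernel and for the Euclidean distance used in the original shapelet methods.

### 1.1 Related work

Shapelets are due to Ye and Keogh (2009). The bound (1) was extended to multiple-instance learning by Suehiro et al. (2020). Sabato and Tishby (2012) give bounds that are free of $\ell$ but have further logarithmic factors. Vardi, Shamir and Srebro (2022) show that max-pooled linear filters shatter $\Omega(\rho^{-2}\log Q)$ points when the pattern dimension is allowed to grow. All these results scale at least as $\rho^{-2}$.

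Smaller powers of $1/\rho$ follow from entropy bounds for convex hulls (Ball and Pajor, 1990; Carl, 1997), as used by Koltchinskii and Panchenko (2002). A base class that is Lipschitz in $d$ bounded parameters gives $\rho^{-2d/(d+2)}$. This accounts for one branch of our upper bound for the Euclidean distance.

For the linear kernel with $Q=2$, an ensemble is essentially a shallow ReLU network. The exponent in that special case is known from zonoid approximation (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996) and from the entropy estimates of Siegel and Xu (2024). What we add for the linear kernel is that the same rate holds for every $Q$ and every distribution, without a logarithmic loss. To our knowledge, the joint rates for radial kernels and for the Euclidean distance are new.

Several of our tools have predecessors. Lemma 1 is in the spirit of Elton (1983). Lemma 2 uses the classical smoothing property of the Radon transform (Natterer, 1986). Lemma 4(b) adapts the familiar logarithmic lower bound for voting classifiers (cf. Grønlund et al., 2019). The use of Gaussian small-ball probabilities follows Kuelbs and Li (1993) and Li and Linde (2000). Lemma 6 applies a device of Dudley (1974) and Bronshtein and Ivanov (1975) to an average over the sample.

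## 2 Preliminaries

Let $\mathcal P\subseteq\mathbb R^\ell$ be the set of patterns. An instance is a sequence $x=(x^{(1)},\dots,x^{(Q)})\in\mathcal P^Q$. A shapelet $s\in\mathcal P$ defines the base classifier

$$h_s(x)=\max_{j\in[Q]}K(s,x^{(j)}),$$

and we write $H=\{h_s:s\in\mathcal P\}$. We treat three similarity measures.

- **(L) Linear kernel.** $\mathcal P$ is the unit ball and $K(s,z)=\langle s,z\rangle$.
- **(R) Radial kernel.** $\mathcal P=\mathbb R^\ell$ and $K(s,z)=\phi(\|s-z\|)$. Here $\phi$ is continuous, $\phi(0)=1$ and $\phi(\infty)=0$. On $(0,\infty)$ it is smooth with $\phi'<0$, and for some $\alpha>0$,
$$r|\phi'(r)|+r^2|\phi''(r)|=O(\min\{r,1/r\}^\alpha).\tag{2}$$
The Gaussian, Laplace and rational quadratic kernels qualify.
- **(E) Euclidean distance.** $\mathcal P=[-1,1]^\ell$ and $K(s,z)=\phi(\|s-z\|)$ with $\phi(r)=-r$.

Our upper bounds hold for the class of finite signed ensembles

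$$\mathcal G=\Big\{\sum_t w_th_{s_t}-b:\ \sum_t|w_t|\le1,\ |b|\le2\sqrt\ell\Big\}.$$

Our lower bounds hold for the subclass $\mathcal G_+$ in which the weights are nonnegative and sum to one. In case (L) we also require $b=0$, so that $\mathcal G_+=\mathrm{conv}(H)$. The other two cases need a threshold, since $K$ has constant sign there.

A sample $S$ consists of $m$ independent draws $(x_i,y_i)$ from a distribution $D$ on $\mathcal P^Q\times\{\pm1\}$. Let $\mathcal E_D(g)=\Pr[\operatorname{sign}g(x)\ne y]$ and $\mathcal E_{D,\rho}(g)=\Pr[yg(x)<\rho]$, and let $\mathcal E_{S,\rho}(g)$ be the empirical version of the latter. A class *shatters* $x_1,\dots,x_v$ *at margin* $\rho$ if, for each $y\in\{\pm1\}^v$, some member $g$ satisfies $y_ig(x_i)\ge\rho$ for all $i$.

Constants, including those hidden in $O$, $\lesssim$ and $\asymp$, depend only on $\ell$ and $\phi$. By scaling, they do not depend on the bandwidth in case (R). We write $r_+=\max\{r,0\}$.

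**Example: time series.** A time series is a string of $Q+\ell-1$ real numbers, viewed as the instance formed by its $Q$ windows of length $\ell$. All instances in our lower bounds have this form.

## 3 Optimal risk bounds of the hypothesis classes

For a class $F$, let $\mathfrak R_S(F)=\frac1m\mathbb E\sup_{f\in F}\sum_i\sigma_if_i$, where $f_i$ is the value of $f$ on the $i$th example and the $\sigma_i$ are independent uniform signs. The Gaussian complexity $\mathfrak G_S(F)$ uses standard normal $\sigma_i$ instead. We rely on the following known facts.

**Fact 1** (Mohri et al., 2012; Ledoux and Talagrand, 1991). *If $F$ is $[0,1]$-valued, then with probability at least $1-\delta$, the mean of every $f\in F$ exceeds its sample mean by at most $2\mathfrak R_S(F)+3\sqrt{\ln(2/\delta)/(2m)}$. For any class, $\mathfrak R_S\le\sqrt{\pi/2}\,\mathfrak G_S$, and applying an $L$-Lipschitz map to each coordinate multiplies $\mathfrak R_S$ by at most $L$.*

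**Fact 2** (Royen, 2014, for (a); Ledoux and Talagrand, 1991). *Let $Z$ be a standard Gaussian vector in a Euclidean space.*

- *(a) For symmetric closed convex sets $A,B$, we have $\Pr[Z\in A\cap B]\ge\Pr[Z\in A]\Pr[Z\in B]$.*
- *(b) For 1-Lipschitz $f$ and $t\ge0$, we have $\Pr[f(Z)\le\mathbb Ef(Z)-t]\le e^{-t^2/2}$.*
- *(c) An $r$-separated subset of $F$ has log-cardinality $O\big(r^{-2}(\mathbb E\sup_{f\in F}\langle Z,f\rangle)^2\big)$.*

**Fact 3** (Sauer's lemma; see Mohri et al., 2012). *A family of more than $\sum_{j\le v}\binom kj$ sign vectors on at most $k$ coordinates realizes all sign patterns on some set of more than $v$ coordinates.*

The proof of (1) controls the gap through $\mathfrak R_S(H)/\rho$. That route cannot improve the power of $\rho$, however well $\mathfrak R_S(H)$ is estimated. We will instead examine the ensembles at the scale of the margin.

### 3.1 Main theorem

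Put $\gamma=\min\{\frac12,\frac3{\ell+3}\}$. Let $\Psi(t)=t^\gamma$ for $t\le1$ and $\Psi(t)=\ln(et)$ for $t\ge1$. Define

$$V(\rho)=\begin{cases}\rho^{-2(\ell-1)/(\ell+2)}&\text{in case (L)},\\[2pt] \rho^{-2}\,\Psi(Q\rho^2)&\text{in case (R)},\\[2pt] \min\big\{Q^{1/(\ell+3)}\rho^{-2\ell/(\ell+3)},\ \rho^{-2\ell/(\ell+2)}\big\}&\text{in case (E)}.\end{cases}$$

**Theorem 1.** *Fix $\ell\ge2$ and one of the three cases. There are constants $c,C,\rho_0>0$ such that the following hold for all $Q\ge2$ and $0<\rho\le\rho_0$.*

*(a) The class $\mathcal G_+$ shatters at least $cV(\rho)$ time series at margin $\rho$.*

*(b) For every $D$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*

$$\mathcal E_D(g)\le\mathcal E_{S,\rho}(g)+C\sqrt{\frac{V(\rho)+\ln(2/\delta)}m}.$$

Consequently, neither a better analysis nor a different algorithm can improve on $V(\rho)$.

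**Corollary 2.** *Under the same assumptions, both*

$$\sup_D\ \mathbb E\sup_{g\in\mathcal G_+}\big(\mathcal E_D(g)-\mathcal E_{S,\rho}(g)\big)\qquad\text{and}\qquad\inf_{\hat f}\ \sup_D\Big(\mathbb E\,\mathcal E_D(\hat f)-\inf_{g\in\mathcal G_+}\mathcal E_{D,\rho}(g)\Big)$$

*are of order $\min\{1,\sqrt{V(\rho)/m}\}$, where $\hat f$ ranges over all learning algorithms. The largest set shattered at margin $\rho$ has size of order $V(\rho)$. These statements also hold for $\mathcal G$, and with instances restricted to time series.*

The next two subsections prove Theorem 1. Proofs of the lemmas and of Corollary 2 are in the supplemental material.

### 3.2 Proof of the lower bound

We draw a time series at random and arrange for the value of an ensemble to be $\langle A,w\rangle$. The vector $A$ depends on the series, and $w\in[-1,1]^n$ describes a perturbation of uniform weights. It then suffices that $A$ is long and has no preferred direction.

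**Lemma 1.** *Let $A$ be a random vector in $\mathbb R^n$ with $\|A\|\ge\sigma>0$ always. Suppose that $\mathbb E\langle A,w\rangle^2\le\sigma^2\|w\|^2/N$ for all $w$, where $N\ge2160$. Then the maps $\langle\cdot,w\rangle$, $w\in[-1,1]^n$, shatter at least $N/30000$ values of $A$ at margin $\sigma/8$.*

As a function of the shapelet, the maximum over two windows has a crease along a hyperplane. The next lemma turns a random crease into a suitable vector $A$. Let $J=[-1,1]^d$. For $p=(a,t)\in\mathbb R^{d-1}\times\mathbb R$ and $s=(s_1,s')\in\mathbb R^d$, put

$$\lambda_p(s)=s_1+\langle a,s'\rangle-t.$$

**Lemma 2.** *For $p$ near $0$, let $F_p=U_p+W_p\cdot(\lambda_p)_+$ on $[-2,2]^d$. Assume that $U_p$ and $W_p$ are measurable in $p$ and smooth in $s$, that each of their $s$-derivatives (including order zero) is bounded uniformly in $(p,s)$, and that $\inf_{p,s}W_p(s)>0$. Draw $p$ uniformly from a sufficiently small fixed ball around $0$.*

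*Then for every small $\varepsilon>0$ there are finitely many smooth functions $\psi_\nu$ supported in $J$, with $\int\psi_\nu=0$ and $\sum_\nu|\psi_\nu|\le1$, such that $A(p)=(\int\psi_\nu F_p)_\nu$ satisfies*

$$\|A(p)\|^2\gtrsim\varepsilon^{d+3}\quad\text{for all }p,\qquad\mathbb E\langle A(p),w\rangle^2\lesssim\varepsilon^{2d+3}\|w\|^2\quad\text{for all }w.$$

*The constants depend only on $d$ and the family $F_p$.*

A long series has room for $q=\max\{1,\lfloor Q/(2\ell+2)\rfloor\}\asymp Q$ independent pairs of windows. In cases (R) and (E), each pair can carry its own crease.

**Lemma 3.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and integers $1\le k\le q$, the class $\mathcal G_+$ shatters*

- *$\gtrsim\varepsilon^{-(\ell-1)}$ time series at margin $\gtrsim\varepsilon^{(\ell+2)/2}$ in case (L);*
- *$\gtrsim k\varepsilon^{-\ell}$ time series at margin $\gtrsim k^{-1/2}\varepsilon^{(\ell+3)/2}$ in case (R);*
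- *$\gtrsim k\varepsilon^{-\ell}$ time series at margin $\gtrsim k^{-1/2-1/\ell}\varepsilon^{(\ell+3)/2}$ in case (E).*

The competing construction uses only the presence or absence of distant patterns.

**Lemma 4.** *In case (R), for integers $k\ge4320$ and $r\ge1$, the class $\mathcal G_+$ shatters*

- *(a) $\gtrsim qk$ time series at margin $1/(50k\sqrt q)$;*
- *(b) $\gtrsim kr$ time series at margin $1/(32\sqrt k)$, provided that $k2^r\le q$.*

**Proof of Theorem 1(a).** Choose a large constant $C_0$, then a small constant $c_0$, and finally a small $\rho_0$.

*Case (L).* Apply Lemma 3 with $\varepsilon^{\ell+2}=C_0\rho^2$.

*Case (E).* Apply Lemma 3 with $k=\min\{q,\lfloor c_0\rho^{-2\ell/(\ell+2)}\rfloor\}$ and $\varepsilon^{\ell+3}=C_0\rho^2k^{(\ell+2)/\ell}$. Then $\varepsilon\le\varepsilon_0$, the margin is at least $\rho$, and

$$k\varepsilon^{-\ell}\asymp k^{1/(\ell+3)}\rho^{-2\ell/(\ell+3)}\asymp V(\rho).$$

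*Case (R) with $q\rho^2\le c_0$.* Here $Q\rho^2\le1$. Lemma 4(a) with $k=\lfloor1/(50\rho\sqrt q)\rfloor$ gives $\gtrsim\rho^{-2}(Q\rho^2)^{1/2}$ series. Lemma 3 with $k=q$ and $\varepsilon^{\ell+3}=C_0q\rho^2$ gives $\gtrsim\rho^{-2}(Q\rho^2)^{3/(\ell+3)}$ series. The larger of these two expressions is $V(\rho)$.

*Case (R) with $q\rho^2>c_0$.* Apply Lemma 4(b) with $k=\lfloor c_0\rho^{-2}/2\rfloor$ and $r=\lfloor\log_2(q/k)\rfloor\ge1$. The margin is at least $\rho$, and $kr\gtrsim\rho^{-2}\ln(2+Q\rho^2)\gtrsim V(\rho)$. ∎

### 3.3 Proof of the upper bound

Fix the sample and identify each function with its vector of $m$ values. Give $\mathbb R^m$ the inner product $\langle f,f'\rangle_S=\frac1m\sum_if_if_i'$, and let $Z$ be standard Gaussian for this inner product. Thus $\mathfrak G_S(F)=m^{-1/2}\,\mathbb E\sup_{f\in F}\langle Z,f\rangle_S$.

**Definition 1** (Small-ball width). *For a bounded set $F\subseteq\mathbb R^m$ and real $n>0$, let $\omega_n(F)$ be the least $t$ with*

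$$\Pr\Big[\sup_{f\in F}|\langle Z,f\rangle_S|\le t\Big]\ge e^{-n}.$$

This width is homogeneous in $F$ and is unchanged by taking the absolutely convex hull. If every $f\in F$ is a convergent sum $\sum_jf_j$ with $f_j\in F_j$, then Fact 2(a) gives

$$\omega_n(F)\le\sum_j\omega_{n_j}(F_j)\qquad\text{whenever }\sum_jn_j\le n.\tag{3}$$

For $\beta\ge1/2$, let $\Gamma_\beta(t)=\sqrt{\ln(e/t)}$ for $t\le1$ and $\Gamma_\beta(t)=t^{-1/\beta}$ for $t\ge1$. This function is decreasing, and

$$\Gamma_\beta(t)\lesssim t^{-1/\beta},\qquad\Gamma_\beta(t/a)\le a^2\,\Gamma_\beta(t)\quad(a\ge1).\tag{4}$$

Constants may also depend on $\beta$, which will be a function of $\ell$.

**Definition 2** (Level sizes). *The set $F$ has level sizes $(M_k)_{k\ge0}$ if there are families $\mathcal V_k$ of $O(M_k)$ subspaces, each of dimension $O(1)$, with the following property. Every $f\in F$ is a sum $\sum_kf_k$, where $\|f_k\|_S=O(2^{-k})$ and each nonzero $f_k$ lies in a member of $\mathcal V_k$.*

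**Lemma 5.** *If $F$ has level sizes $N2^{\beta k}$, then $\omega_n(F)\lesssim\Gamma_\beta(n/N)$ for all $n>0$.*

Suehiro et al. count all maps that send each example to its best-matching pattern. The key to our upper bound is that a few such maps approximate all the others on average over the sample. Within one cube of shapelets, their number does not depend on $m$ or $Q$.

**Lemma 6.** *Let $F$ consist of vectors $f(s)\in\mathbb R^m$, where $s$ ranges over a countable family of $d$-dimensional cubes $I$ of side at most $2$, with $d\le\ell$. Suppose that on each cube, every coordinate $f_i$ is a maximum of finitely many $C^2$ functions whose derivatives of orders $0,1,2$ are $O(1)$. Let $p_I$ be the fraction of coordinates that do not vanish identically on $I$. Then $F$ has level sizes*

$$M_k=\sum_{I:\ p_I>4^{-k-1}}(4^kp_I)^{d/3}.$$

For a compactly supported similarity, $\sum_Ip_I\lesssim Q$. Under this constraint, $M_k$ is largest for many rarely visited cubes when $d<3$, and for about $Q$ cubes that are always visited when $d>3$. These are the configurations of Lemmas 4(a) and 3. Decomposing $\phi$ into compactly supported pieces gives the following estimate.

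**Lemma 7.** *For every sample and every $n>0$,*

$$\omega_n(\mathcal G)\lesssim\begin{cases}n^{-3/(2(\ell-1))}&\text{in case (L)},\\ \Gamma_\beta(n/Q),\quad\beta=\max\{2,2\ell/3\},&\text{in case (R)},\\ \min\{Q^{1/(2\ell)}n^{-3/(2\ell)},\ n^{-1/\ell}\}&\text{in case (E)}.\end{cases}$$

**Proof of Theorem 1(b).** We first check that, for all $r>0$,

$$\omega_{V(r)}(\mathcal G)\lesssim r\sqrt{V(r)},\qquad\sum_{k\ge0}V(2^kr)\lesssim V(r).\tag{5}$$

In cases (L) and (E), both follow by substitution. In case (R), put $t=Qr^2$ and note that $\gamma=2/(\beta+2)$. The first claim reduces to $\Gamma_\beta(\Psi(t)/t)\le\sqrt{\Psi(t)}$. This is an equality for $t\le1$, and it follows from $\Psi(t)/t\ge1/t$ for $t\ge1$. The second claim follows from $\Psi(4^kt)\lesssim2^k\Psi(t)$.

Fix $r$ and let $\mathcal C=\{z:\sup_{g\in\mathcal G}|\langle z,g\rangle_S|\le\omega_{V(r)}(\mathcal G)\}$. Since $\Pr[Z\in\mathcal C]\ge e^{-V(r)}$, Fact 2(b) gives $\mathbb E\operatorname{dist}(Z,\mathcal C)\le\sqrt{2V(r)}$. For $g_0\in\mathcal G$, let $B(g_0,r)=\{g\in\mathcal G:\|g-g_0\|_S\le r\}$. Splitting $Z$ into its nearest point in $\mathcal C$ and a remainder, we obtain

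$$\mathbb E\sup_{g\in B(g_0,r)}\langle Z,g-g_0\rangle_S\le2\omega_{V(r)}(\mathcal G)+r\sqrt{2V(r)}\lesssim r\sqrt{V(r)}.\tag{6}$$

By Fact 2(c), each $B(g_0,r)$ contains an $r/2$-net of log-cardinality $O(V(r))$. Apply this for $r=2^k\rho$, starting above the diameter of $\mathcal G$ and ending at $k=1$. By (5), $\mathcal G$ is covered by $e^{O(V(\rho))}$ sets $B(g_0,\rho)$.

Now consider the ramp loss $\min\{1,(1-yg(x)/\rho)_+\}$. By Fact 1 and (6), its Rademacher complexity on one set $B(g_0,\rho)$ is $O(\sqrt{V(\rho)/m})$. The supremum defining this complexity changes by at most $2/m$ when one sign is flipped, so it is sub-Gaussian with variance proxy $1/m$. Taking the maximum over the cover therefore adds only $O(\sqrt{V(\rho)/m})$ in expectation. The ramp loss lies between the classification loss and the margin loss, so Fact 1 completes the proof. ∎

## 4 Conclusion

We have determined the optimal margin bound for ensembles of fixed-length shapelets under three kinds of similarity. For radial kernels, the dependence on $Q$ and $\rho$ in (1) is optimal on long series. On short series it can be improved by exactly the factor $(Q\rho^2)^\gamma$ under the square root, in addition to removing the logarithm.

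The result also measures the cost of allowing arbitrary shapelets in the feature space. Let $K$ be a positive definite kernel of type (R) with feature map $\Phi$. Take $v$ constant series whose patterns $z_i$ are sufficiently far apart. The vectors $\sum_iy_i\Phi(z_i)/\sqrt{2v}$ have norm at most one and shatter these series at margin $1/(2\sqrt v)$. Thus the full unit ball shatters order $\rho^{-2}$ series for every $Q$, which for fixed $Q$ is polynomially more than ensembles of point shapelets can shatter.

We have not tracked the dependence of the constants on $\ell$, so our results do not cover shapelet lengths that grow with $Q$ or $1/\rho$.

## 5 Supplemental material

### 5.1 Proof of Lemma 1

Let $k=\lfloor N/720\rfloor\ge3$. Take independent copies $A_1,\dots,A_k$ of $A$ and independent uniform signs $y_1,\dots,y_k$. Put

$$z=\sum_{j=1}^k\frac{y_jA_j}{2\|A_j\|},$$

and let $z^i$ be this sum without its $i$th term. Obtain $w$ and $w^i$ by clipping each coordinate of $z$ and $z^i$ to $[-1,1]$.

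The vector $w^i$ is independent of $A_i$, and $\mathbb E\|w^i\|^2\le k/4$. Hence $|\langle A_i,w^i\rangle|>\sigma/8$ with probability at most $16k/N$.

Each coordinate satisfies $\mathbb E(z^i_\nu)^2\le k/(4N)$, so $\Pr[|z^i_\nu|>1/2]\le k/N$. By independence,

$$b_i=\|A_i\|^{-2}\sum_{\nu:\,|z^i_\nu|>1/2}A_{i\nu}^2$$

has mean at most $k/N$. It therefore exceeds $1/2$ with probability at most $2k/N$.

Clipping is monotone, so every term $y_iA_{i\nu}(w_\nu-w^i_\nu)$ is nonnegative. The term equals $A_{i\nu}^2/(2\|A_i\|)$ when $|z^i_\nu|\le1/2$. Thus, except with probability $18k/N\le1/40$,

$$y_i\langle A_i,w\rangle\ge\tfrac12\|A_i\|(1-b_i)-|\langle A_i,w^i\rangle|\ge\sigma/8.$$

Call $i$ bad if $y_i\langle A_i,w\rangle<\sigma/8$. Fix the $A_i$ so that the mean number of bad indices over $y$ is at most $k/40$. At least $2^{k-1}$ sign vectors then have at most $k/20$ bad indices.

Group these vectors by their bad set and their signs on it. Since $\sum_{j\le k/20}\binom kj\le2^{0.29k}$, there are at most $2^{0.34k}$ groups. Some group has at least $2^{0.66k-1}>2^{0.29k}$ members, and they are distinct outside their common bad set. By Fact 3, they realize all sign patterns on more than $k/20\ge N/30000$ indices outside that set. The corresponding $A_i$ are shattered at margin $\sigma/8$. ∎

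### 5.2 Proof of Lemma 2

Choose a smooth function $\zeta(v)=\zeta_1(v_1)\zeta_2(v')$ supported in $J$, with $\zeta_1(r)=r^{d+1}$ for $|r|\le2/3$ and $\int\zeta_2>0$. When $d=1$, the factor $\zeta_2$ is a positive constant. Scale $\zeta_2$ so that $\psi=\partial_1^{d+3}\zeta$ satisfies $|\psi|\le3^{-d}$. Define

$$\psi_\nu(s)=\psi(s/\varepsilon-\nu)\qquad(\nu\in\mathbb Z^d,\ \|\varepsilon\nu\|_\infty\le1/2).$$

For $\varepsilon\le1/2$, these functions are supported in $J$. They have integral zero, and each point lies in at most $3^d$ of their supports.

**The length of $A(p)$.** Let $p$ and $\varepsilon$ be small. For each admissible $(\nu_2,\dots,\nu_d)$, there is an admissible $\nu_1$ such that $\theta=\lambda_p(\varepsilon\nu)/\varepsilon$ lies in $[-1/2,1/2]$. For this $\nu$ and $v\in J$, Taylor's theorem gives

$$F_p(\varepsilon\nu+\varepsilon v)=(\text{affine in }v)+\varepsilon W_p(\varepsilon\nu)(\theta+v_1)_++O(\varepsilon^2+\varepsilon\|a\|).$$

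The function $\psi$ is orthogonal to affine functions. Two integrations by parts give

$$\int\zeta_1^{(d+3)}(r)(\theta+r)_+\,dr=\zeta_1^{(d+1)}(-\theta)=(d+1)!.$$

Therefore

$$A_\nu(p)=\varepsilon^{d+1}\Big((d+1)!\,W_p(\varepsilon\nu)\int\zeta_2+O(\varepsilon+\|a\|)\Big)\gtrsim\varepsilon^{d+1}.$$

There are $\gtrsim\varepsilon^{1-d}$ such indices, so $\|A(p)\|^2\gtrsim\varepsilon^{d+3}$.

**A smoothing estimate.** Put $\|f\|_*^2=\int|\hat f(\xi)|^2(1+\|\xi\|)^{-d-3}d\xi$. We claim that every smooth complex function $f$ supported in $J$ satisfies

$$\mathbb E\Big|\int fF_p\Big|^2\lesssim\|f\|_*^2.\tag{7}$$

Fix a smooth cutoff that equals one on $J$ and is supported in $(-2,2)^d$. If $u$ has bounded derivatives on $[-2,2]^d$, then multiplying it by the cutoff and applying Plancherel and Cauchy–Schwarz gives $|\int fu|\lesssim\|f\|_*$. This handles the term $U_p$. It also shows that $|\hat f(\xi)|\lesssim\|f\|_*$ for $\|\xi\|\le2$.

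For the other term, first suppose that $W_p=1$. We may assume $\|p\|\le1$. Let $\tau(r)$ be $r_+$ times a smooth compactly supported function equal to one on $[-d-1,d+1]$. Then $(\lambda_p)_+=\tau(\lambda_p)$ on $J$. Since $\tau''$ is a finite measure, $|\hat\tau(\theta)|\lesssim(1+|\theta|)^{-2}$. Plancherel's theorem in the variable $t$ gives

$$\mathbb E\Big|\int f\,\tau(\lambda_p)\Big|^2\lesssim\int_{\|a\|\le1}\int_{\mathbb R}\frac{|\hat f(\theta,\theta a)|^2}{(1+|\theta|)^4}\,d\theta\,da.$$

The range $|\theta|\le1$ contributes $O(\|f\|_*^2)$ by the pointwise bound on $\hat f$. For $|\theta|>1$, substitute $\xi=(\theta,\theta a)$. The Jacobian is $|\theta|^{d-1}$ and $\|\xi\|\asymp|\theta|$, so this range also contributes $O(\|f\|_*^2)$.

For general $W_p$, Fourier inversion after the cutoff gives $W_p(s)=\int b_p(\eta)e^{i\langle\eta,s\rangle}d\eta$ on $J$, where $\sup_p|b_p(\eta)|\lesssim(1+\|\eta\|)^{-2d-4}$. Moreover,

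$$\|fe^{i\langle\eta,\cdot\rangle}\|_*\le(1+\|\eta\|)^{(d+3)/2}\|f\|_*.$$

The case $W_p=1$ and Minkowski's integral inequality now prove (7).

**The second moment.** Take $f=\sum_\nu w_\nu\psi_\nu$. Then $f=\varepsilon^{d+3}\partial_1^{d+3}f_0$, where $f_0(s)=\sum_\nu w_\nu\zeta(s/\varepsilon-\nu)$. Bounded overlap gives $\|f\|_2^2+\|f_0\|_2^2\lesssim\varepsilon^d\|w\|^2$.

For $\|\xi\|\le1/\varepsilon$, we have $|\hat f(\xi)|^2\le(\varepsilon\|\xi\|)^{d+3}|\hat f_0(\xi)|^2$. For larger $\xi$, the weight in $\|f\|_*^2$ is at most $\varepsilon^{d+3}$. Thus $\|f\|_*^2\lesssim\varepsilon^{2d+3}\|w\|^2$, and (7) finishes the proof. ∎

### 5.3 Proof of Lemma 3

For $w$ with entries in $[-1,1]$, the function $\mu_w=2^{-d}(1+\sum_\nu w_\nu\psi_\nu)$ is a probability density on $J$. We use such densities as ensemble weights. On any finite set of instances, the resulting integrals agree with finite convex combinations, by Carathéodory's theorem.

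**Case (L).** Put $d=\ell-1$ and $u(s)=(s,2\ell)\in\mathbb R^\ell$. Take a string of length $\ell+1$ with successive differences $(1,a,-t/(2\ell))$. Its two windows satisfy $\langle u(s),x^{(2)}-x^{(1)}\rangle=\lambda_p(s)$, so their maximum score is

$$F_p(s)=\langle u(s),x^{(1)}\rangle+\lambda_p(s)_+.$$

Adding $b$ to all entries adds $2\ell b$ to the mean of $F_p$ over $J$. Choose the first entry so that this mean is zero. The string depends continuously on $p$, so its entries are bounded in absolute value by a constant $M$ for $\|p\|\le1$.

Append $Q-2$ entries equal to $-3M$. For $s\in J$, the first two windows score at least $-3\ell M$. Every later window ends in $-3M$ and scores at most $3Md-6\ell M\le-3\ell M$. Hence $h_{u(s)}=F_p(s)$ on this series, and

$$\int_Jh_{u(s)}\,\mu_w(s)\,ds=2^{-d}\langle A(p),w\rangle.$$

By Lemma 2, Lemma 1 applies with $\sigma\asymp\varepsilon^{(d+3)/2}$ and $N\asymp\varepsilon^{-d}$. Scaling the series and the shapelets into the unit ball costs a constant factor in the margin.

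**Encoding patterns in cases (R) and (E).** Suppose that all patterns and shapelets in use lie in $[-R,R]^\ell$, and put $\Lambda=(2\sqrt\ell+1)R$.

If $Q\ge2\ell+2$, encode a nonempty list of at most $2q$ patterns by writing each pattern followed by $\Lambda$, and padding with further copies of $\Lambda$. If $Q<2\ell+2$, then $q=1$, and we only need one pattern or the two windows of a string of length $\ell+1$. Write this pattern or string first and pad with $\Lambda$.

Every unlisted window contains $\Lambda$, so its distance from each shapelet is at least $2\sqrt\ell R$. Thus $h_s$ is the maximum over the listed patterns. In case (E), we finally divide all series and shapelets by $\Lambda$. This puts them in $\mathcal P$ and divides the margin by $\Lambda$.

**One crease.** Put $d=\ell$. For $\kappa\ge8$ and small $p$, let $(x_1,\dots,x_{\ell+1})$ have successive differences $\kappa(1,a)$ and satisfy

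$$x_1+x_{\ell+1}=\frac{2t}{1+\sum_ja_j}.$$

Then $x_{\ell+1}^2-x_1^2=2\kappa t$. The squared distances $r_i=\|s-x^{(i)}\|^2$ to its two windows therefore satisfy $r_1-r_2=2\kappa\lambda_p(s)$.

Let $\Upsilon(r)=\phi(\sqrt r)$, and let $G(\kappa,p)$ be the mean of $\Upsilon(\min\{r_1,r_2\})$ over $s\in J$. We choose $\kappa$ to make this mean independent of $p$. At $p=0$ the string is $(-\kappa/2,\kappa/2,\dots,\kappa/2)$. Hence $G(\kappa,0)\to\inf\phi<G(8,0)$ as $\kappa\to\infty$. Fix $\kappa_1>8$ and $b_0$ with

$$G(8,0)>b_0>G(\kappa_1,0).$$

By continuity, $G(\kappa,p)=b_0$ has a root in $[8,\kappa_1]$ for every small $p$. Let $\kappa(p)$ be the least root. It is lower semicontinuous and hence measurable.

With $\kappa=\kappa(p)$, the score of the pair is

$$F_p(s)=\Upsilon(r_1)+W_p(s)\lambda_p(s)_+,\qquad W_p(s)=-2\kappa\int_0^1\Upsilon'\big((1-\theta)r_1+\theta r_2\big)\,d\theta.$$

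For small $p$, the first entry of each window has absolute value at least $3$. So $r_1$ and $r_2$ stay in a compact subset of $(0,\infty)$ when $s\in[-2,2]^\ell$. Since $\Upsilon$ is smooth there with $\Upsilon'<0$, Lemma 2 applies.

**Many creases.** Let $M$ be a constant that is at least twice the largest distance between a point of $J$ and one of these windows. Choose distinct sites $z_1=0,z_2,\dots,z_k\in M\mathbb Z^\ell$ of norm $O(k^{1/\ell})$. Draw $p_1,\dots,p_k$ independently. Translate the pair of windows for $p_j$ by $z_j$, and encode all $2k$ patterns in one series, with $R=O(k^{1/\ell})$.

For $s\in J$, a nearest window to $z_j+s$ belongs to the $j$th pair. Hence, for $w=(w_1,\dots,w_k)$,

$$g_w:=\frac1k\sum_{j=1}^k\int_Jh_{z_j+s}\,\mu_{w_j}(s)\,ds=b_0+\frac{2^{-\ell}}k\sum_{j=1}^k\langle A(p_j),w_j\rangle.$$

Put $\bar A=\mathbb EA(p)$. Since $\|\bar A\|^4\le\mathbb E\langle A(p),\bar A\rangle^2$, Lemma 2 gives $\|\bar A\|^2\lesssim\varepsilon^{2\ell+3}$. The blocks of $\tilde A=(A(p_j)-\bar A)_{j\le k}$ are independent and centered. For small $\varepsilon$, it follows that

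$$\|\tilde A\|^2\gtrsim k\varepsilon^{\ell+3},\qquad\mathbb E\langle\tilde A,w\rangle^2\lesssim\varepsilon^{2\ell+3}\|w\|^2.$$

Use $\mathbb Eg_w$ as the threshold. After the rescaling in case (E), it is admissible, being an average of values of $K$. We have $g_w-\mathbb Eg_w=2^{-\ell}\langle\tilde A,w\rangle/k$. Lemma 1, with $\sigma^2\asymp k\varepsilon^{\ell+3}$ and $N\asymp k\varepsilon^{-\ell}$, proves case (R). Dividing the margin by $\Lambda=O(k^{1/\ell})$ proves case (E). ∎

### 5.4 Proof of Lemma 4

Choose finitely many sites in $\mathbb R^\ell$ at mutual distances at least $M$. Encode a nonempty set $B$ of at most $q$ sites as in Section 5.3. For a site $z$, the value of $h_z$ is $1$ if $z\in B$, and it lies in $[0,\phi(M)]$ otherwise. For a probability vector $\pi$ on the sites, the ensemble $\sum_z\pi_zh_z$ is thus within $\phi(M)$ of $\pi(B)$. Since $M$ is arbitrary, it suffices to shatter sets at twice the claimed margin with the functions $B\mapsto\pi(B)-b$, $b\in[0,1]$.

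**(a)** Take $q$ groups of $k$ sites, and one spare site. Form $B$ by picking one site uniformly and independently from each group. On the $qk$ grouped sites, the vector $A=\mathbf 1_B-\frac1k\mathbf 1$ satisfies

$$\|A\|^2=q(1-1/k)\ge q/2,\qquad\mathbb E\langle A,w\rangle^2\le\|w\|^2/k.$$

Set $\pi_z=(1+w_z)/(2qk)$ and put the remaining mass on the spare site. Then $\pi(B)-\mathbb E\pi(B)=\langle A,w\rangle/(2qk)$. Lemma 1 with $\sigma^2=q/2$ and $N=qk/2$ gives $\gtrsim qk$ sets shattered at margin at least $1/(25k\sqrt q)$.

**(b)** Apply Lemma 1 to a uniform vector in $\{\pm1\}^k$, with $\sigma^2=N=k$. It gives $v\gtrsim k$ vectors $A_1,\dots,A_v$ shattered at margin $\sqrt k/8$. Index the sites by $(\nu,\tau)\in[k]\times\{\pm1\}^r$, and put

$$B_{ij}=\{(\nu,\tau):\tau_j=A_{i\nu}\}\qquad(i\in[v],\ j\in[r]).$$

Each set has $k2^{r-1}\le q$ sites. Given labels $y_{ij}$, choose $w^j\in[-1,1]^k$ with $y_{ij}\langle A_i,w^j\rangle\ge\sqrt k/8$ for all $i$. Let $\pi$ pick $\nu$ uniformly and then pick independent signs $\tau_j$ with means $w^j_\nu$. Then

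$$\pi(B_{ij})-\frac12=\frac{\langle A_i,w^j\rangle}{2k},$$

so the $vr$ sets are shattered at margin $1/(16\sqrt k)$. ∎

### 5.5 Proof of Lemma 5

Let $P$ be the orthogonal projection onto a subspace of dimension $O(1)$. The quantity $-\ln\Pr[\|PZ\|_S\le\lambda]$ is $O(\ln(e/\lambda))$ for $\lambda\le1$ and $O(e^{-\lambda^2/4})$ for $\lambda\ge1$. Call it the cost of the constraint $\|PZ\|_S\le\lambda$.

Impose this constraint with $\lambda=\lambda_k$ for every subspace in $\mathcal V_k$. When all constraints hold, $\sup_{f\in F}|\langle Z,f\rangle_S|\lesssim\sum_k2^{-k}\lambda_k$. By Fact 2(a), they all hold with probability at least $\exp(-\text{total cost})$. Put $t=n/N$.

If $t\le1$, take $\lambda_k^2=4\ln(1/t)+2^k$. The total cost is $O(Nt\sum_k2^{\beta k}e^{-2^k/4})=O(n)$, and $\sum_k2^{-k}\lambda_k\lesssim\sqrt{\ln(e/t)}$.

If $t>1$, let $k_0=\lfloor\beta^{-1}\log_2t\rfloor$. Take $\lambda_k=4^{k-k_0}$ for $k\le k_0$ and $\lambda_k=2^{(k-k_0)/2}$ for $k>k_0$. The total cost is at most a constant times

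$$N\sum_{k\le k_0}2^{\beta k}(1+k_0-k)+N\sum_{k>k_0}2^{\beta k}e^{-2^{k-k_0}/4}\lesssim N2^{\beta k_0}\le n.$$

Also $\sum_k2^{-k}\lambda_k\lesssim2^{-k_0}\lesssim t^{-1/\beta}$.

In both cases, $\omega_{C_1n}(F)\lesssim\Gamma_\beta(n/N)$ for a constant $C_1\ge1$. Replace $n$ by $n/C_1$ and use (4). ∎

### 5.6 Proof of Lemma 6

Fix a cube $I$ with center $s_I$ and $p_I>0$. Call a coordinate active if it does not vanish identically on $I$. For active $i$, put $\tilde f_i(s)=f_i(s)+C_1\|s-s_I\|^2$, with a constant $C_1$ large enough to make every function in the maximum convex. Set $\tilde f_i=0$ for the other coordinates.

For active $i$, the gradient of a maximizing function gives a subgradient $\xi_i(s)$ of $\tilde f_i$, of norm $O(1)$. Let $\bar\xi(s)$ be the average of these subgradients over the active coordinates. The map

$$T(s)=s-s_I+\bar\xi(s)$$

has norm $O(1)$. For $r\ge0$, partition $I$ according to the half-open dyadic cube of side $2^{-r}$ that contains $T(s)$. These partitions are nested, and the $r$th has $O(2^{dr})$ classes. Fix a representative of each class, and write $s_r$ for the representative of the class of $s$.

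By convexity, $\Delta_i=\langle\xi_i(s)-\xi_i(s_r),s-s_r\rangle\ge0$. If $\bar\Delta$ is the average over active $i$, then

$$\|s-s_r\|^2+2\bar\Delta\le\|T(s)-T(s_r)\|^2\le d\,4^{-r}.$$

Thus $\Delta_i\lesssim2^{-r}$ for each active $i$, while $\bar\Delta\lesssim4^{-r}$.

Let $L_r(s)$ have active coordinates $\tilde f_i(s_r)+\langle\xi_i(s_r),s-s_r\rangle$ and all other coordinates zero. By convexity, the $i$th active coordinate of $\tilde f(s)-L_r(s)$ lies in $[0,\Delta_i]$. Hence

$$\|\tilde f(s)-L_r(s)\|_S^2\le p_I\,\bar\Delta\,\max_i\Delta_i\lesssim p_I8^{-r}.$$

Consequently,

$$f(s)=\big(L_0(s)+f(s)-\tilde f(s)\big)+\sum_{r\ge1}\big(L_r(s)-L_{r-1}(s)\big).$$

The term with index $r\ge0$ has squared norm $O(p_I8^{-r})$. It lies in a subspace of dimension at most $2d+2$ that depends only on the class of $s$ in the $r$th partition. For $r=0$, this uses that $f(s)-\tilde f(s)$ is a multiple of the indicator of the active coordinates.

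Assign this term to the level $k$ with $4^{-k-1}<p_I8^{-r}\le4^{-k}$. Different values of $r$ receive different levels. The cube $I$ contributes to level $k$ only if $p_I>4^{-k-1}$, and then it contributes $O(2^{dr})=O((4^kp_I)^{d/3})$ subspaces. Summing over $I$ proves the lemma. ∎

### 5.7 Proof of Lemma 7

By Lemma 5, a bounded set of constant functions has width $O(\Gamma_\beta(n))$ for each fixed $\beta\ge1/2$. By (3) and (4), it therefore suffices to prove the estimates for $H$, and bounded additive constants may be ignored.

**Case (L).** Each $h_s$ is a multiple, with coefficient in $[0,1]$, of some $h_{s'}$ with $s'$ on the boundary of $[-1,1]^\ell$. Apply Lemma 6 to the $2\ell$ faces, with $d=\ell-1$ and $p_I\le1$. Lemma 5 with $N=1$ and $\beta=2(\ell-1)/3$ gives the claim.

**A decomposition for cases (R) and (E).** Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. Define

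$$\phi_j(r)=-\int_r^\infty\phi'(t)\chi(2^jt)\,dt.$$

In case (R), $\phi=\sum_{j\in\mathbb Z}\phi_j$. In case (E), $\phi$ differs from $\sum_{j\ge j_*}\phi_j$ by a constant on $[0,2\sqrt\ell]$, where $j_*$ depends only on $\ell$.

Each $\phi_j$ is nonincreasing, so the nearest pattern attains the maximum for all $j$ at once. Thus $h_s$ is, up to that constant, a sum of members of the classes $H_j$ defined by the similarities $\phi_j$.

The function $z\mapsto\phi_j(2^{-j}\|z\|)$ is constant for $\|z\|\le1/2$ and vanishes for $\|z\|\ge2$. Its derivatives of orders $0,1,2$ are $O(a_j)$, where $a_j=2^{-\alpha|j|}$ in case (R), by (2), and $a_j=2^{-j}$ in case (E). Scale patterns and shapelets by $2^j$, and apply Lemma 6 to $H_j/a_j$ on the unit lattice cubes. Each pattern is within distance $2$ of $O(1)$ cubes, so

$$\sum_Ip_I\lesssim Q.\tag{8}$$

**Case (R).** Every term in Lemma 6 satisfies $(4^kp_I)^{\ell/3}\lesssim2^{\beta k}p_I$. For $\ell\le3$ this follows from $4^kp_I>1/4$, and for $\ell\ge3$ it follows from $p_I\le1$. By (8) and Lemma 5, $\omega_n(H_j)\lesssim a_j\Gamma_\beta(n/Q)$. Use (3) with $n_j=n/(4(1+|j|)^2)$, followed by (4), to obtain

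$$\omega_n(H)\lesssim\sum_j2^{-\alpha|j|}(1+|j|)^4\,\Gamma_\beta(n/Q)\lesssim\Gamma_\beta(n/Q).$$

**Case (E).** Only $O(2^{j\ell})$ cubes are needed to cover the scaled shapelets. Since $\ell\ge2$, Hölder's inequality and (8) give

$$\sum_Ip_I^{\ell/3}\le\sum_Ip_I^{2/3}\lesssim N_j:=2^{j\ell/3}\min\{Q,2^{j\ell}\}^{2/3}.$$

Choose an integer $j_0$ with $2^{j_0}\asymp Q^{1/\ell}$. Lemma 5 with $\beta=2\ell/3$ and (4) yield

$$\omega_n(H_j)\lesssim2^{-j}(N_j/n)^{3/(2\ell)}\asymp2^{-|j-j_0|/2}\,Q^{1/(2\ell)}n^{-3/(2\ell)}.$$

Summing through (3), with $n_j=n/(4(1+|j-j_0|)^2)$, proves the first estimate.

For the second, note that $\|h_s-h_{s'}\|_S\le\|s-s'\|$. Telescoping along representatives of nested dyadic cubes shows that $H$ has level sizes $2^{\ell k}$. Lemma 5 and (4) give $\omega_n(H)\lesssim n^{-1/\ell}$. ∎

### 5.8 Proof of Corollary 2

Integrating Theorem 1(b) over $\delta$ bounds the first quantity by $O(\min\{1,\sqrt{V(\rho)/m}\})$. The second quantity is at most the first, as one sees by letting $\hat f$ minimize the empirical margin loss.

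For the lower bound, take any $v$ instances shattered at margin $\rho$, and put $\eta=\frac14\min\{1,\sqrt{v/m}\}$. For $\tau\in\{\pm1\}^v$, let $D_\tau$ pick an index $i$ uniformly and label the $i$th instance $\tau_i$ with probability $(1+\eta)/2$. By shattering, some ensemble has margin loss $(1-\eta)/2$. The error of any classifier exceeds this value by $\eta$ times the fraction of instances on which it disagrees with $\tau$.

If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is

$$\frac mv\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}v\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\tau$, every learner therefore mispredicts each $\tau_i$ with probability at least $1/4$. For some $\tau$, its expected excess error is at least $\eta/4$.

Theorem 1(a) supplies $v\gtrsim V(\rho)$ time series, which proves the lower bound. Finally, apply the same argument to an arbitrary shattered set with $m=v$. Comparing with the upper bound gives $v\lesssim V(\rho)$. Each step applies to both $\mathcal G_+$ and $\mathcal G$. ∎
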